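# Recursive Domain Restriction and Smooth Condition Propagation for Optimal Inference on Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the likelihood of a control flow in an affine probabilistic program. For $n$ commands, $d\le n$ variables and $\varepsilon\ge 2^{-n}$, relative error $\varepsilon$ is achieved deterministically in time $n^{O(d)}\,2^{O(\sqrt{d\log n\log(1/\varepsilon)})}$, up to a polynomial in the input size. This is subpolynomial in $1/\varepsilon$, however rare the observations are. Under the Exponential Time Hypothesis, the square-root exponent is optimal in all three parameters over a wide range. The same bounds hold for the volume of polytopes of treewidth $d$.

## 1. Introduction

**Probabilistic Programs.** A probabilistic program draws random values and conditions them on observations. Here is a benchmark of Hasuo et al. [1], called `obsLoop`.

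```
x := 0; i := 0;
while (x < 3) {
  i := i + 1;  y ~ normal(1,1);  observe(0 <= y <= 2);  x := x + y; }
observe(i >= n0);
return(i);
```

*Control-data separation* [1, 2] treats such a program one control flow at a time. Each flow is a straight-line program, and the posterior is a mixture over flows, weighted by their *likelihoods*. In [1], each flow is simplified by *condition propagation* [3], which moves observations backwards, and by *domain restriction*, which shrinks the ranges of the draws. Its likelihood is then estimated by sampling.

**Challenges in Inference on Probabilistic Programs.** One motivation in [1] is that a single flow should be smoother than the whole program, and therefore easier. We ask how much easier it is. Two obstacles remain after a flow is fixed.

The first is *rarity*. Likelihoods can be exponentially small, so only relative error is useful.

The second is that a flow is *not smooth*. The likelihood of its remaining commands, as a function of the current state, can have exponentially many kinks. Exact computation is #P-hard already for a weighted sum of uniform draws followed by one observation [4].

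The known approximation schemes pay a power of $1/\varepsilon$. This holds for Monte Carlo integration of log-concave functions [5, 6], which applies to all the flows studied here. It also holds for the deterministic schemes for neighbouring problems, namely knapsack polytopes [7], truncated hypercubes [8] and longest paths in graphs of bounded treewidth [9]. Flow-by-flow volume computation also underlies the guaranteed bounds of [11, 12]. For the sampler of [1], the proved rate is $(\log T/T)^{1/4}$ after $T$ rounds, and it concerns the visit frequencies of finitely many flows.

**Proposed Framework: Combining Two Ideas.** We show that the power of $1/\varepsilon$ is unnecessary, and we identify what replaces it. Write $\varepsilon=2^{-p}$. Up to a polynomial in the input size, the randomized complexity of computing a flow likelihood is

$$2^{\Theta\left(\min\left\{p,\ \sqrt{d\,p\log n}\right\}\right)}. \tag{1}$$

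The lower bound assumes the randomized Exponential Time Hypothesis, $19\le d\le n$, and $C\log n\le p\le\sqrt n$ for a constant $C$. The first term of the minimum is attained by Monte Carlo, and the second by our deterministic algorithm. For example, error $n^{-k}$ with $k\ge d$ costs $n^{O(\sqrt{dk})}$, where sampling costs $n^{O(k)}$.

**Idea 1: Recursive Domain Restriction.** We restrict every observed expression to its exact range, and cut the integrand off smoothly near the ends of these ranges. This leaves a smooth *core* and thin slabs of small total mass. Each slab is again a flow with the same variables, so we restrict its domains afresh and recurse. Thinner slabs make the recursion shallower and the cores rougher. Balancing the two gives the square root in (1).

**Idea 2: Smooth Condition Propagation.** In a core, the condition that must be propagated backwards is a smooth function of $d$ variables. We store it on a grid, in coordinates found by linear programming. An interpolation rule of norm $1+O(1/n)$ keeps errors from compounding over the $n$ commands.

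**Contributions and Organization.** Section 2 introduces the language and a normal form that removes rarity. Section 3 gives the algorithm (Theorem 10) and extends it to programs with infinitely many flows (Theorem 13). Section 4 gives the matching lower bound (Theorem 15). The longer proofs are in the appendix. Our results are asymptotic, and the algorithm has not been implemented.

**Notations.** We write $\log$ for $\log_2$ and $|I|$ for the length of an interval. Input numbers are rational, $L\ge n+d$ is the bit size of the input, and $N=n+d+p$. Time is counted in bit operations. A *$p$-bit estimate* of $Z\ge0$ is either a correct report that $Z=0$, or a rational number within $2^{-p}$ of $\ln Z$.

## 2. The Language Affine pIMP and Networks

### 2.1. Control Flows and Straight-Line Programs

We use a fragment of the language pIMP of [1].

**Definition 1 (affine program).** An *affine program* has $d\ge1$ real variables with given initial values. It is built by sequencing, `if` and `while` from the commands

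- $x:=e$;
- $x\sim\mathtt{unif}(0,1)$, $\ x\sim\mathtt{exponential}(1)$, $\ x\sim\mathtt{normal}(0,1)$;
- $\mathtt{observe}(e\ge0)$, $\ \mathtt{observe}(e>0)$, $\ \mathtt{weight}(\exp(-ce^2))$ with $c>0$.

Here $e$ is an affine expression. Guards have the form $e\ge0$ or $e>0$, and the return expression is affine.

Shifted and scaled distributions, coin flips and Boolean combinations of guards are shorthands. The benchmarks `obsLoop`, `unifCd`, `unifCd2`, `geomIt`, `nestLp` and `ADS` of [1] are affine.

As in [1], a *control flow* is a path from the initial location of the control flow graph. It is *complete* if it ends at the final location. Turning its guards into observations gives a *straight-line program*. The *likelihood* $Z$ of the flow is the expected product of the weights in that program, where an observation has weight $0$ or $1$. The likelihood $Z(\Gamma)$ of a program $\Gamma$ is the sum over its complete flows.

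### 2.2. Networks

Our proofs work for trees as well as for lines.

**Definition 2 (network).** A *network* of size $n$ and width $d$ is a rooted tree with $n$ nodes, each with at most two children, together with the following data.

- Each node $t$ has a real variable $u_t$ and a *state* $x_t\in\mathbb R^d$. The root's state is constant. A child $c$ of $t$ has state $x_c=A_c(x_t,u_t)$, with $A_c$ affine.
- Each node carries one or two *factors* $(\ell_j,I_j,q_j)$. Here $\ell_j$ is an affine function of $(x_t,u_t)$ that is nonconstant as a function of $u\in\mathbb R^n$. The set $I_j$ is a closed interval, and $q_j$ is a convex polynomial of degree at most $2$ that is nonnegative on $I_j$.
- One factor of each node is its *prior*. It has $\ell_j=u_t$, and the sublevel sets of $q_j$ in $I_j$ are bounded.

Let $m\le2n$ be the number of factors, and put

$$Q=\{u:\ell_j(u)\in I_j\text{ for all }j\},\qquad q=\sum_j q_j\circ\ell_j,\qquad \nu(X)=\int_Xe^{-q(u)}\,du .$$

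The *value* of the network is $\nu(Q)$.

**Example 3.** (a) A straight-line program gives a path with one node per command. The state is the memory before that command. The variable $u_t$ is the value drawn there, or a dummy uniform variable if nothing is drawn. Observations and weights that do not depend on $u$ are evaluated in advance. For the other observations, strictness affects only a null set. So the likelihood is the value of the network times an explicit constant.

(b) Consider a polytope with at most $n$ variables and $n$ inequalities. Join two variables if they occur in a common inequality, and take a nice tree decomposition of width $d$ of this graph, with an empty root bag. Let the state hold the current bag. Draw each variable where it first appears below the root, with $q_j=0$ and its range on the polytope as $I_j$. Attach each inequality to an extra node whose bag contains its variables, and give the nodes without a draw dummy variables. This is a network of size $n^{O(1)}$ and width $d+1$ whose value is the volume.

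### 2.3. Domain Restriction

Fix the precision $p$, and put $\Lambda=100(n+p)$ and $\kappa=2m(n+m\Lambda)$.

**Definition 4 (tame network).** A network is *tame* if $Q$ is a full-dimensional polytope and, for every $j$,

1. $I_j=\ell_j(Q)$;
2. $0\le q_j\le\Lambda$ on $I_j$;
3. $|q_j'(z)|\le\Lambda/|I_j|$ for all complex $z$ within distance $|I_j|$ of $I_j$.

Conditions 2 and 3 pass to subintervals. Condition 1 can be restored by $2m$ linear programs without changing $Q$. We call this *tightening*.

**Proposition 5.** *Given a network of value $Z$, in time $(L+p)^{O(1)}$ we can either find that $Z=0$, or compute a rational $q^\ast$ and new $I_j,q_j$ that make the network tame, with a value $Z'$ such that*

$$(1-2^{-p})Z\le e^{-q^\ast}Z'\le Z .$$

The proof is in Appendix A.1. From now on all scales are relative to the lengths $|I_j|$, so the size of $Z$ plays no role.

Let $Q^\rho$ be obtained from $Q$ by moving both ends of every $I_j$ outwards by $\rho|I_j|$. For $\rho<0$ they move inwards.

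**Lemma 6.** *In a tame network, for $0\le\rho\le1/\kappa$,*

$$\nu(Q^{\rho})\le e^{\kappa\rho}\nu(Q),\qquad \nu(Q^{-\rho})\ge(1-\kappa\rho)\,\nu(Q).$$

*Proof.* Take a minimizer and a maximizer of each $\ell_j$ on $Q$, and let $\bar u$ be the average of these $2m$ points. Then $\ell_j(\bar u)$ is at least $|I_j|/(2m)$ away from both ends of $I_j$. Put $\lambda=2m\rho\le1$ and $D_\pm u=\bar u+(1\pm\lambda)(u-\bar u)$. It follows that $Q^\rho\subseteq D_+Q$ and $D_-Q\subseteq Q^{-\rho}$.

For $u\in Q$, condition 3 gives $|q(D_\pm u)-q(u)|\le m\Lambda\lambda$. Hence $\nu(D_+Q)\le(1+\lambda)^ne^{m\Lambda\lambda}\nu(Q)$ and $\nu(D_-Q)\ge(1-\lambda)^ne^{-m\Lambda\lambda}\nu(Q)$. Both claims follow, since $(n+m\Lambda)\lambda=\kappa\rho$. ∎

## 3. A Hierarchical Integration Algorithm

Fix a tame network of value $Z'$. The recursion depth and the relative thickness of the slabs are

$$k=\left\lceil\sqrt{dp/\log N}\,\right\rceil\le N,\qquad \tau=\frac{2^{-\lceil p/k\rceil}}{2m\kappa}. \tag{2}$$

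Let $R=2K+1$ be the least odd integer with $R\ge p+\log(330nd)$. Then $R=O(N)$.

### 3.1. Recursive Domain Restriction

Let $\theta$ be the distribution function of $\mathrm{Beta}(R+1,R+1)$. It is $C^R$ on $\mathbb R$ and satisfies $1-\theta(s)=\theta(1-s)$. On $[0,1]$ it is a polynomial of degree $2R+1$ bounded by $1$, so Markov's inequality for polynomials gives

$$|\theta^{(r)}|\le(18R^2)^r\qquad(0\le r\le R). \tag{3}$$

A *ramp* for an interval $I$ is a function $s\mapsto\theta(\alpha s+\alpha')$ with $|\alpha|\le1/(\tau|I|)$. One minus a ramp is a ramp. A ramp for $I$ is also a ramp for every subinterval of $I$.

**Definition 7 (cell, core).** A *cell* of depth $i$ consists of intervals $I_j=[a_j,b_j]$ that make the network tame, and functions $w_j$, each a product of at most $2i$ ramps for $I_j$. Its *mass* is $\int_Q W\,d\nu$, where $Q$ is its polytope and $W=\prod_jw_j\circ\ell_j$. The *root cell* has the given intervals and $w_j=1$.

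For a given cell, let $\vartheta_1,\dots,\vartheta_{2m}$ enumerate the functions

$$\theta\!\left(\frac{\ell_j-a_j}{\tau|I_j|}\right),\qquad\theta\!\left(\frac{b_j-\ell_j}{\tau|I_j|}\right).$$

The *core* of the cell is the integral $\int W\vartheta_1\cdots\vartheta_{2m}\,d\nu$.

The cell has $2m$ *children*. For the $r$-th child, multiply $W$ by $(1-\vartheta_r)\prod_{r'<r}\vartheta_{r'}$. Replace the interval that $\vartheta_r$ refers to by the corresponding end segment, $[a_j,a_j+\tau|I_j|]$ or $[b_j-\tau|I_j|,b_j]$. Then tighten all intervals.

A child's polytope is full-dimensional, because $Q$ is full-dimensional and $I_j=\ell_j(Q)$. So a child is a cell of depth $i+1$.

**Proposition 8.** *The root cell generates at most $(2m)^k$ cells of depth less than $k$. Their cores sum to a number in $[(1-2^{-p})Z',Z']$, and their polytopes satisfy $\sum\nu(Q)\le2Z'$.*

*Proof.* We have

$$1=\prod_r\vartheta_r+\sum_r(1-\vartheta_r)\prod_{r'<r}\vartheta_{r'}.$$

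The first term vanishes outside $Q$. On $Q$, the factor $1-\vartheta_r$ vanishes outside the polytope of the $r$-th child. So the mass of a cell is its core plus the masses of its children.

A child's polytope $Q'\subseteq Q$ meets $Q^{-\tau}$ in a null set. Lemma 6 therefore gives $\nu(Q')\le\kappa\tau\,\nu(Q)$. By induction, the cells of depth $i$ satisfy

$$\sum\nu(Q)\le(2m\kappa\tau)^iZ'=2^{-i\lceil p/k\rceil}Z'.$$

Since $0\le W\le1$, the mass left at depth $k$ is at most $2^{-p}Z'$. Summing over $i<k$ gives the last claim. ∎

### 3.2. Smooth Condition Propagation

Proposition 8 does not use the width. The width enters only when a core is integrated.

**Proposition 9.** *The core of each of these cells can be computed within additive error $2^{-p}\nu(Q)$ in time $L^{O(1)}(N/\tau)^{O(d)}$.*

The proof is in Appendix A.2. It rests on the following observation. A small change of the current state can be accompanied by a shift of the later draws, so that each later $\ell_j$ moves by only a small fraction of $|I_j|$. The propagated condition is therefore almost as smooth as the ramps, however large or ill-conditioned the program's coefficients are.

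### 3.3. Our Algorithm for One Control Flow

**Algorithm 1.** Given a network and a precision $p$:

1. Make the network tame, or report that its value is $0$ (Proposition 5).
2. Generate the cells of depth less than $k$ (Definition 7).
3. Approximate their cores (Proposition 9), and let $\widetilde Z$ be the sum.
4. Return $\ln\widetilde Z-q^\ast$.

**Theorem 10 (upper bound).** *A $p$-bit estimate of each of the following can be computed deterministically in time*

$$L^{O(1)}\,N^{O(d)}\,2^{O(\sqrt{dp\log N})}:$$

- *the value of a network of size $n$ and width $d$;*
- *the likelihood of an affine straight-line program with $n$ commands and $d$ variables;*
- *the volume of a polytope with at most $n$ variables and $n$ inequalities, given with a tree decomposition of width $d$.*

*The implied constants are absolute.*

*Proof.* By Example 3 it suffices to treat networks. Propositions 8 and 9 give $|\widetilde Z-Z'|\le3\cdot2^{-p}Z'$. With Proposition 5, $e^{-q^\ast}\widetilde Z$ has relative error at most $4\cdot2^{-p}$. Running Algorithm 1 with $p+4$ in place of $p$ thus gives a $p$-bit estimate.

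All tightening steps use the same constraint matrix. So the endpoints of a child are affine combinations of those of its parent, with coefficients of total bit size $(L+N)^{O(1)}$. As the depth is at most $N$, every cell has bit size $(L+N)^{O(1)}$.

We have $1/\tau\le N^{O(1)}2^{p/k}$, so the total time is

$$(2m)^k\,L^{O(1)}(N/\tau)^{O(d)}=L^{O(1)}N^{O(d)}\,2^{O(k\log N+dp/k)}.$$

The choice of $k$ in (2) gives the claim. ∎

**Corollary 11.** *A bounded-error randomized algorithm computes the same estimates in time $L^{O(1)}2^{O(\min\{p,\sqrt{dp\log N}\})}$.*

*Proof.* If $d\log N\le p$, then $d\log N\le\sqrt{dp\log N}\le p$, and Theorem 10 applies. Otherwise the minimum is $p$. Proposition 5 then leaves the integral over a rational polytope of a log-concave function with polynomially bounded logarithm. Such an integral can be estimated to relative error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$ [5, 6]. ∎

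**Remark 12.** Approximating a function of the state command by command is standard. It is done with staircase functions in [7, 9], and with tangent envelopes for scalar log-concave models in [10]. In those works the error bound falls only as a power of the number of grid points. Recursive domain restriction removes the kinks first, which lets us use interpolation of high order. The construction resembles a Whitney partition of unity, but each piece is a whole slab and so remains a network of width $d$.

### 3.4. Infinitely Many Control Flows

Let $\Gamma$ be an affine program with $Z=Z(\Gamma)>0$. Let $F(n)$ be the number of its flows, complete or not, that have length at most $n$ and positive likelihood. Let $T(n)$ be the total likelihood of its incomplete flows of length $n$.

**Theorem 13.** *Suppose $T(n)\le2^{-p-3}Z$. A deterministic algorithm, given only $\Gamma$ and $p$, computes a $p$-bit estimate of $Z$ in time*

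$$F(n)\,L^{O(1)}N^{O(d)}\,2^{O(\sqrt{dp\log N})}.$$

*Proof.* Put $\varepsilon=2^{-p}$. Let $C(i)$ be the total likelihood of the complete flows of length at most $i$. All weights are at most $1$, so $C(i)\le Z\le C(i)+T(i)$.

Explore the flows breadth-first and apply Theorem 10 to each. Do not extend flows of likelihood $0$; this is the logical blacklisting of [1]. At depth $i$ we obtain floating-point numbers $\widetilde C,\widetilde T$ within a factor $e^{\varepsilon/4}$ of $C(i),T(i)$. Stop when $\widetilde T\le\varepsilon\widetilde C/4$.

At that point $T(i)\le\varepsilon C(i)/2$, so $|\ln\widetilde C-\ln Z|\le3\varepsilon/4$. At depth $n$ we have $T(n)/C(n)\le\varepsilon/(8-\varepsilon)$, and $e^{\varepsilon/2}/(8-\varepsilon)<1/4$. So the search stops by depth $n$. ∎

Appending an observation to each complete flow found also gives the posterior distribution function of the return value, at any rational point, within $O(\varepsilon)$.

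**Example 14.** In `obsLoop` we have $d=3$ and $F(n)=O(n)$. Each iteration passes its observation with probability below $0.7$, independently of the past. So Theorem 13 applies with $n=O(p+\log(1/Z))$. For every fixed $\alpha>0$, the time is $\varepsilon^{-\alpha}$ times a polynomial in $L$ and $\log(1/Z)$. For fixed `n0`, the relative error reached in time $t$ is $2^{-\Omega(\log^2t/\log\log t)}$.

## 4. Optimality

The *randomized Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$. By the sparsification lemma [13], this is equivalent to the usual form, which counts variables.

**Theorem 15 (lower bound).** *Assume randomized ETH. There is $c>0$ such that for every $a$ there is $C$ with the following property.*

*Let $d(n),p(n)$ be integer functions, computable in time $O(n)$, that at most double from $n$ to $n+1$. Suppose $19\le d\le n$ and $C\log n\le p\le\sqrt n$ for large $n$. Then no bounded-error algorithm computes the likelihood of all affine straight-line programs with $n$ commands and $d$ variables, within additive error $2^{-p}$, in time*

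$$O\!\left(L^a\,2^{\,c\min\{p,\sqrt{dp\log n}\}}\right).$$

*This holds even for programs with only uniform draws, no `weight` commands, and coefficients of $O(p)$ bits.*

Likelihoods are at most $1$, so additive error is the weaker requirement. Corollary 11 and Theorem 15 together give (1). For deterministic algorithms, the same proof needs only deterministic ETH.

The theorem follows from the next reduction. Both proofs are in the appendix.

**Proposition 16.** *Let $\varphi$ be a 3-CNF with $M$ clauses, and let $b,D$ be positive integers with $bD\le M\le2^{16b}$. There are $2^G$ straight-line programs, with $G\le18M/b$, such that:*

- *each has at most $19D$ variables, $O(16^bM)$ commands, only uniform draws, no `weight` commands, and coefficients of $O(M)$ bits;*
- *each can be constructed in time polynomial in $M$ and $2^b$;*
- *satisfiability of $\varphi$ is decided by a signed sum of their likelihoods, each known within $2^{-p}$, whenever $p\ge2300\,M^2/(bD)$.*

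A straight-line program cannot branch. However, the difference between a polygon and the same polygon with its corners cut off is a union of tiny caps. A point in that difference makes a choice among the vertices.

The reduction builds on three known devices: linear combinations of volumes [4], grouping Boolean choices into large lists [14], and giving each choice its own plane [15].

**Remark 17.** The lower bound also applies to polytopes of treewidth $d$. In Appendix A.3, replace the variable $y_g$ of each column by the new value of its accumulator. This preserves volume. The variables of a block, together with the $D$ accumulator values entering it, then form the bags of a path decomposition, each of size at most $19D$.

**Remark 18.** The subpolynomial rate depends on fixing the control flow. Take the standard Subset Sum instance of a 3-CNF, which has $O(M)$ items. A program with two variables can add each item with probability $1/2$ and observe that the target is met. Its likelihood is either $0$ or at least $2^{-O(M)}$. Under ETH, two-variable programs of length $O(p)$ with branching thus need time $2^{\Omega(p)}$. Without branching, Theorem 10 gives $L^{O(1)}2^{O(\sqrt{p\log p})}$.

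## Appendix A. Omitted Details

### A.1. Proof of Proposition 5

The value is $0$ exactly when $Q$ is not full-dimensional, and linear programming decides this. Assume that $Q$ is full-dimensional.

A rational minimizer $u^\ast$ of the convex quadratic $q$ on $Q$ can be computed in polynomial time [16]. Put $q^\ast=q(u^\ast)$ and $s_j=\ell_j(u^\ast)$, and let $c_j\ge0$ be the quadratic coefficient of $q_j$. The optimality conditions give multipliers $\mu_j$, found by linear programming, with

$$\nabla q(u^\ast)=\sum_j\mu_j\nabla\ell_j,\qquad \mu_j(s-s_j)\ge0\quad(s\in I_j).$$

Hence

$$\hat q:=q-q^\ast=\sum_j\hat q_j\circ\ell_j,\qquad \hat q_j(s)=c_j(s-s_j)^2+\mu_j(s-s_j).$$

Both summands of $\hat q_j$ are nonnegative on $I_j$. We take the $\hat q_j$ as the new polynomials.

Let $E=2(n+p)$ and $X=\{u\in Q:\hat q(u)\le E\}$. Convexity gives $\hat q((u+u^\ast)/2)\le\hat q(u)/2$, so

$$\int_{Q\setminus X}e^{-\hat q}\le e^{-E/2}\int_Qe^{-\hat q/2}\le e^{-E/2}2^n\int_Qe^{-\hat q}\le2^{-p}\int_Qe^{-\hat q}. \tag{4}$$

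Intersect each $I_j$ with $\{s:\mu_j(s-s_j)\le E\}$. If $c_j>0$, intersect it also with $[s_j-r_j,s_j+r_j]$, where $r_j$ is a power of two with $E\le c_jr_j^2\le4E$. The new polyhedron lies between $X$ and $Q$. By (4), it is full-dimensional and $Z'$ satisfies the stated bounds.

On the new intervals, $0\le\hat q_j\le5E$. So $q$ is bounded on the new polyhedron, and the priors force that polyhedron to be bounded. Tighten the intervals. For $z$ within distance $|I_j|$ of $I_j$,

$$|I_j|\,|\hat q_j'(z)|\le2r_j\cdot2c_j\cdot3r_j+|\mu_j||I_j|\le48E+E\le\Lambda,$$

where the first term is absent if $c_j=0$. The new network is therefore tame. ∎

### A.2. Proof of Proposition 9

The core is $\int\prod_jf_j(\ell_j(u))\,du$, where $f_j$ is $e^{-q_j}$ times at most $2k$ ramps for $I_j$. Each $f_j$ is $C^R$ on $\mathbb R$ and vanishes outside $I_j$.

**Coordinates.** Let $E_t=x_t(\mathbb R^n)$, an affine space of dimension $d_t\le d$. Since $x_t$ depends only on the variables of strict ancestors of $t$, each $A_c$ maps $E_t\times\mathbb R$ into $E_c$.

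Choose differences $v_1,\dots,v_{d_t}$ of vertices of $Q$ whose images under the linear part of $x_t$ are a basis of the directions of $E_t$. Take the image of a vertex of $Q$ as origin. This gives coordinates $\xi_{t,1},\dots,\xi_{t,d_t}$ on $E_t$.

We arrange that each $\xi_{t,i}$ varies by at most $2$ on $Q$, by the barycentric spanner method of [17]. If $\xi_{t,i}$ varies by more, replace $v_i$ by the difference between a maximizing and a minimizing vertex. This more than doubles the absolute determinant of the basis. These determinants have polynomial bit size, so the process ends after polynomially many linear programs. In particular, $|\xi_{t,i}|\le2$ on $Q$.

**Propagated conditions.** Put

$$g_t(x,u)=\prod_i\theta(3+\xi_{t,i}(x))\,\theta(3-\xi_{t,i}(x))\prod_{j\text{ at }t}f_j(\ell_j(x,u)).$$

Define functions on $E_t$, from the leaves upwards, by

$$h_t(x)=\int_{\mathbb R}g_t(x,u)\prod_{c\text{ child of }t}h_c(A_c(x,u))\,du. \tag{5}$$

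The added cutoffs equal $1$ on $Q$, so $h_{\rm root}$ is the core. Each $h_t$ vanishes outside $[-3,3]^{d_t}$.

**Majorants.** For $0\le\rho\le1$, let $F_j^\rho(s)=e^{\Lambda\rho-q_j(s)}$ if $s$ is within $\rho|I_j|$ of $I_j$, and let it be $0$ otherwise. Define $H_t^\rho$ by (5), with $\prod_{j\text{ at }t}F_j^\rho(\ell_j)$ in place of $g_t$. Then $0\le h_t\le H_t^\rho$, and $H_t^\rho$ increases with $\rho$. Lemma 6 gives

$$H^{1/\kappa}_{\rm root}=e^{m\Lambda/\kappa}\nu(Q^{1/\kappa})\le e^{3/2}\nu(Q)\le5\,\nu(Q). \tag{6}$$

Both $h_t$ and $H_t^\rho$ are integrals over the variables of the subtree at $t$. Increase $\xi_{t,i}$ by $s$, and translate those variables by the corresponding entries of $sv_i$. The effect on the subtree is that of translating all of $u$ by $sv_i$. Since $v_i\in Q-Q$:

> (∗) each $\ell_j$ in the subtree changes by at most $|s||I_j|$, and each coordinate $\xi_{t',i'}$ in the subtree changes by at most $2|s|$.

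Apply (∗) to each coordinate in turn and use condition 3 of Definition 4. This gives

$$H_t^\rho(\xi')\le H_t^{\rho+\rho'}(\xi)\qquad\text{if }\|\xi-\xi'\|_1\le\rho'\text{ and }\rho+\rho'\le1. \tag{7}$$

**Smoothness.** After the translation in (∗), the integrand of $h_t$ is a product of at most $m(2k+1)+2nd$ functions of $s$. Put $\omega=18R^2\Lambda/\tau$. By (3), the ramps and cutoffs have $r$-th derivatives at most $\omega^r$ in absolute value, for $r\le R$.

For an exponential factor at a point of $I_j$, apply Cauchy's estimate on a disc of radius $|I_j|/\Lambda$. On that disc $q_j$ differs from its central value by at most $1$. For $1\le r\le R$, the $r$-th derivative in $s$ is therefore at most $e\,r!\,\Lambda^re^{-q_j}\le\omega^re^{-q_j}$ in absolute value.

If some $\ell_j$ lies outside $I_j$, the integrand vanishes locally. Leibniz's rule now gives

$$|\partial_i^Rh_t|\le\Omega^RH_t^0,\qquad\Omega:=(m(2k+1)+2nd)\,\omega=N^{O(1)}/\tau. \tag{8}$$

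**Interpolation.** Put

$$\sigma=\frac1{\max\{2\Omega,\ n\kappa d(K+1)\}},\qquad\rho_0=d(K+1)\sigma\le\frac1{n\kappa}.$$

Use a grid of the finer spacing $\sigma/(4Knd)$. In one dimension, round $\xi$ down to a grid point $y$. Let $\mathcal If(\xi)$ be the value at $\xi$ of the polynomial that interpolates $f$ at the $R$ grid points $y+i\sigma$, $|i|\le K$.

Put $z=(\xi-y)/\sigma$, so that $0\le z<1/(4Knd)$. The interpolation weights are $\lambda_i=\prod_{l\ne i}(z-l)/(i-l)$. We have

$$\prod_{|l|\le K}|z-l|\le zK!^2,\qquad\prod_{l\ne i}|i-l|=(K+i)!\,(K-i)!\ge K!^2.$$

Hence $|\lambda_0|\le1$ and $|\lambda_i|\le2z$ for $i\ne0$, so $\sum_i|\lambda_i|\le1+1/(nd)$. The Lagrange remainder is at most $\sigma^R\max|f^{(R)}|$, with the maximum taken over the span of the nodes.

Apply this rule in every coordinate. The absolute weights then sum to at most $\beta:=e^{1/n}$, and all points involved are within $\ell^1$-distance $\rho_0$ of $\xi$. Telescoping over the coordinates and using (7) and (8), we get

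$$|h_t-\mathcal Ih_t|\le d\beta(\sigma\Omega)^RH_t^{\rho_0}\le\eta H_t^{\rho_0},\qquad\eta:=3d\,2^{-R}. \tag{9}$$

**The computation.** In each $e^{-q_j}$, replace the exponential by its Taylor polynomial of degree $O(\Lambda+R)$. Since $0\le q_j\le\Lambda$ on $I_j$, this gives relative error at most $2^{-R}$ there. We obtain a piecewise polynomial $\tilde g_t$ with $|\tilde g_t-g_t|\le\eta g_t$.

From the leaves upwards, compute exactly, at the grid points,

$$\hat h_t(x)=\int\tilde g_t(x,u)\prod_c\tilde h_c(A_c(x,u))\,du,$$

and put $\tilde h_t=\mathcal I\hat h_t$. The output is $\tilde h_{\rm root}$.

**Error.** Let $n_t$ be the size of the subtree at $t$. Define

$$X_t=(1+\eta)\prod_c(1+\delta_c),\qquad\delta_t=\beta(X_t-1)+\eta .$$

We claim that $|\tilde h_t-h_t|\le\delta_tH_t^{n_t\rho_0}$ everywhere on $E_t$. Assume this for the children of $t$. Expanding the product in (5) gives $|\hat h_t-h_t|\le(X_t-1)H_t^{(n_t-1)\rho_0}$ on the grid. By (7),

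$$|\mathcal I(\hat h_t-h_t)|\le\beta(X_t-1)H_t^{n_t\rho_0}.$$

Adding (9) proves the claim.

Bernoulli's inequality gives $1+\delta_t\le X_t^\beta(1+\eta)$, and hence

$$\ln(1+\delta_t)\le(\beta+1)\eta+\beta\sum_c\ln(1+\delta_c).$$

Since $\beta^n=e$, unfolding this recursion gives $\ln(1+\delta_{\rm root})\le11n\eta\le2^{-p}/10$. So $\delta_{\rm root}\le2^{-p}/5$. By (6), the error is at most $2^{-p}\nu(Q)$.

**Cost.** Each table $\hat h_t$ is supported in $[-3,3]^{d_t}$ and has $(N/\tau)^{O(d)}$ entries. For fixed $x$, the integrand is a piecewise polynomial in $u$ with $(N/\tau)^{O(1)}$ pieces of degree $N^{O(1)}$. Each piece is determined by at most $2R^d$ table entries. So $(N/\tau)^{O(d)}$ arithmetic operations suffice.

A table is a multilinear function of its children's tables. The coefficients do not depend on those tables, and have total bit size $L^{O(1)}(N/\tau)^{O(d)}$. With one common denominator per table, bit lengths therefore add along the tree. They stay within $n$ times this bound. ∎

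### A.3. Proof of Proposition 16

**Grouping the formula.** We may assume that no clause is empty. A *link* joins two consecutive occurrences of a variable. Its earlier *end* has sign $+$ and its later end has sign $-$. There are at most $3M$ links, and each clause carries at most six ends.

Split the links into $D$ *classes* of size at most $B=\lceil3M/D\rceil$. Give the links in each class distinct *positions* in $\{0,\dots,B-1\}$. Put $U=2^B$.

Split the clauses into $\lceil M/b\rceil$ *rows* of at most $b$ clauses. Split the rows into $\lceil M/(bD)\rceil$ *blocks* of at most $D$ rows.

A block has at most $6bD$ ends. Split them into at most $8D$ *columns*, each with at most $b$ ends, all of the same class and sign. Rows and columns are called *groups*. Their number is $G\le9D\lceil M/(bD)\rceil\le18M/b$.

Each group $g$ has a nonempty list $V_g\subseteq\{0,\dots,U-1\}$.

- For a row, $V_g$ contains the binary codes of the assignments to its occurrences that satisfy its clauses. These codes fit because $3b\le B$.
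- For a column, $V_g$ contains all assignments of bits to its ends, coded injectively as $\sum\text{bit}\cdot2^{\text{position}}$.

A row value and a column value *conflict* if they give some end different bits. The formula is satisfiable exactly when there are $a_g\in V_g$ such that

1. no two chosen values conflict; and
2. in each class, the signed sum of the column values is $0$.

Indeed, by uniqueness of binary expansions, condition 2 says that the two ends of each link agree.

**Choosing with polygons.** Let $\Pi_g$ be the convex hull of the points $(a,a^2)$ with $a\in V_g\cup\{-1,U\}$. For $a\in V_g$, put $t_a(y,z)=z-2ay+a^2$. On $\Pi_g$,

$$(y-a)^2\le t_a\le U^2 .$$

Let $\gamma=(4G)^{-2}$. The *cap* of $a$ is $\Pi_g\cap\{t_a<\gamma\}$. On this cap we have $|y-a|<1/(4G)$, and $t_{a'}>1/2$ for every other $a'\in V_g$. In particular, the caps are disjoint.

The cap contains the copy of $\Pi_g$ scaled by $\gamma/(2U^2)$ about $(a,a^2)$. As a lattice polygon, $\Pi_g$ has area at least $1/2$. So a uniform point of $[-1,U]\times[0,U^2]$ falls in the cap with probability at least

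$$\pi_0:=\frac{\gamma^2}{16U^7}=\frac1{2^{12}G^4U^7}.$$

**The programs.** For a set $S$ of groups, the program $P_S$ has one accumulator per class, initially $0$. It processes the blocks in turn, reusing $18D$ further variables. In each block it does the following.

- For each group $g$, draw $(y_g,z_g)$ uniformly from the rectangle above, and observe that it lies in $\Pi_g$.
- For each group $g\in S$, also observe $t_a(y_g,z_g)\ge\gamma$ for all $a\in V_g$.
- For each conflicting pair $a\in V_g$, $a'\in V_{g'}$, observe $t_a(y_g,z_g)+t_{a'}(y_{g'},z_{g'})\ge1/2$.
- For each column $g$, add $y_g$ with its sign to the accumulator of its class.

Finally, it observes that every accumulator lies in $[-1/2,1/2]$.

At most $6M$ row-column pairs share an end, and each has at most $8^b2^b$ conflicts. So there are $O(16^bM)$ commands.

**Correctness.** By inclusion-exclusion,

$$\Delta:=\sum_S(-1)^{|S|}Z(P_S)$$

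is the probability that all observations of $P_\emptyset$ hold and every $(y_g,z_g)$ lies in a cap.

Suppose the points lie in the caps of values $a_g$. A conflict observation then fails exactly when both of its values are chosen. Each accumulator ends within $1/4$ of its integer signed sum. So all observations hold exactly when conditions 1 and 2 do.

Thus $\Delta=0$ if $\varphi$ is unsatisfiable, and $\Delta\ge\pi_0^G$ otherwise. Errors of $2^{-p}$ in the $2^G$ terms leave these cases distinguishable once

$$p\ge G\,(13+4\log G+7B)+2 .$$

We have $B\le4M/D$ and $\log G\le5+16b\le21M/D$. The right-hand side is therefore at most $2300\,M^2/(bD)$. ∎

### A.4. Proof of Theorem 15

Put $\Phi(n)=\min\{p,\sqrt{dp\log n}\}$. For $C\ge1$ and large $n$, the hypotheses give $\Phi(n)\ge\sqrt C\log n$ and $\Phi(n)\le3\Phi(n-1)$. Let $c_1=1/4600$ and $c=c_1\delta/6$, and suppose the algorithm exists.

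Given a formula with a large number $M$ of clauses, find the least $n$ with $c_1\Phi(n)\ge M$. This $n$ tends to infinity with $M$, and

$$M\le c_1p\le\sqrt n,\qquad M^2\le c_1^2\,dp\log n,\qquad\sqrt C\log n\le\Phi(n)\le3M/c_1. \tag{10}$$

Put $b=\lfloor(\log n)/16\rfloor\ge(\log n)/32$, so that $M\le2^{16b}$. If $C$ is large, (10) also gives $b\le M$. Put $D=\min\{\lfloor d/19\rfloor,\lfloor M/b\rfloor\}\ge1$. Then

$$\frac{M^2}{bD}\le\max\left\{\frac{1216\,M^2}{d\log n},\ 2M\right\}\le\max\{1216c_1^2,\ 2c_1\}\,p=\frac p{2300}.$$

So Proposition 16 applies. Its programs have at most $d$ variables and $O(n^{3/4})$ commands. Pad them to $d$ variables and $n$ commands; their bit size is $n^{O(1)}$.

Run the algorithm $O(G)$ times on each program and take medians, so that all $2^G$ answers are accurate with probability at least $2/3$. This decides the formula in time

$$2^{G}\,n^{O(a+1)}\,2^{c\Phi(n)}.$$

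Here $G\le18M/b=o(M)$, and $c\Phi(n)\le\delta M/2$ by (10). For $C$ large in terms of $a$ and $\delta$, (10) also gives $n^{O(a+1)}\le2^{\delta M/4}$. The total is $O(2^{\delta M})$, which contradicts randomized ETH. ∎
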